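\documentclass{amsart}
\usepackage{amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathbb{H}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\B{\mathcal{B}}
\newcommand\RR{\mathcal{R}}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Networks of intermittent AIMD connections]{Local stability and oscillations in mean-field networks of intermittent AIMD connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Congestion control, ON-OFF users, nonlinear Markov process, resolvent, duality, periodic solution}

\begin{document}

\begin{abstract}
The long-time behavior of the Graham--Robert mean-field model of ON-OFF TCP users is investigated. Windows grow at constant speed, sessions start at a constant rate and end at a rate affine in the window, and the loss rate per unit of window is a non-decreasing function of the sum of the congestion levels along the route. Every such network has a unique equilibrium. It is locally exponentially stable, for any topology and any strength of the interaction, provided that each class either has a constant termination rate or starts its sessions from a null window. The proviso is unnecessary for one class, but cannot be removed in general: two classes of file transfers at a single node can have an unstable equilibrium, and can oscillate periodically, although the feedback has no delay. The proofs use the resolvent of the window process, for which an explicit expression is given, as asked by Graham and Robert. The main step is a positivity property of this resolvent, which is found by continuing it to imaginary window sizes.
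\end{abstract}

\maketitle

\section{Introduction}

A TCP connection raises its window linearly, and multiplies it by a factor $r<1$ when it loses a packet. This is the AIMD rule (Additive Increase, Multiplicative Decrease). Graham and Robert described a large network of such connections by a nonlinear Markov process, first for permanent connections~\cite{GR09}, and then for users who alternate between sessions and idle periods~\cite{GR10}. In both cases the equilibria are given by a finite-dimensional fixed-point equation. Three questions have to be answered before this equation can be used to predict the behavior of the network.
\begin{enumerate}
\item Can the equation be written explicitly? For intermittent users it involves the resolvent of the window process, whose computation is the open problem at the end of~\cite{GR10}.
\item Is its solution unique?
\item Does the network return to the equilibrium after a perturbation?
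\end{enumerate}

For one connection with a loss rate proportional to its window, the stationary law is known, see Dumas \emph{et al.}~\cite{DGR}, and so are bounds on the speed of convergence, see Chafa\"i \emph{et al.}~\cite{CMP} and Bardet \emph{et al.}~\cite{BCGMZ}. Baccelli and McDonald~\cite{BM} computed the stationary throughput of an isolated intermittent user, and Hespanha~\cite{Hes} studied moment equations for such a user. Transient moments and exit times have been obtained when the loss rate does not depend on the window~\cite{LL,HKPS}. L\"opker and Stadje~\cite{LS} treat hitting times for more general processes without upward jumps.

Graham \emph{et al.}~\cite{GRV} proved uniqueness for permanent connections on several topologies, and expected a unique stable equilibrium under reasonable conditions. Stability is classical when each source is replaced by an ordinary differential equation, see Kelly \emph{et al.}~\cite{KMT} and Wen and Arcak~\cite{WA}. For nonlinear jump processes, general convergence results such as those of Monmarch\'e~\cite{Mon} require a weak interaction, whereas loss functions are steep near capacity. We know of no earlier stability or instability result for the model of~\cite{GR10}.

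This paper addresses the three questions when the interaction takes place through the loss rates only, and these are monotone functions of the total congestion along the routes. Section~\ref{secMod} gives the precise assumptions. The resolvent is computed in Theorem~\ref{thRes}, and uniqueness is proved in Theorem~\ref{thFix}. The main results concern the third question.
\begin{itemize}
\item The equilibrium is locally exponentially stable if each class either has a constant termination rate or starts its sessions from a null window (Theorem~\ref{thStab}). There is no restriction on the topology, on the decrease factors, on the slopes of the loss functions, or on the relative time scales of sessions and losses. With one class, no condition on sessions is needed.
\item With two classes of file transfers at one node, one of which starts some of its sessions from a large window, the equilibrium can be unstable, and periodic solutions can exist (Theorem~\ref{thOsc}).
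\end{itemize}
Oscillating regimes for short TCP flows were found by Baccelli \emph{et al.}~\cite{BCDM} in a drop-tail model, where a positive fraction of the users lose a packet at the same instant. Here losses are not simultaneous, the loss function is smooth, and there is neither a queue nor a delay.

The reduction of stability to the zeros of a holomorphic function, through a Volterra equation, follows the approach of Cormier~\cite{Cor} and Cormier \emph{et al.}~\cite{CTV} for neuron models. That responses with a positive real part give stability on every topology is the passivity principle of~\cite{WA}. The difficulty is to prove this positivity for the random window process, which is neither reversible nor stochastically monotone. We show that the process is self-dual, so that the Laplace transform of the duration of a session extends to a bounded holomorphic function of the \emph{initial window} on a half-plane. On the imaginary axis its real part solves a system that preserves positivity, and the Poisson formula carries the signs back to real windows.

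Section~\ref{secMod} recalls the model. Section~\ref{secRes} studies the resolvent, and Section~\ref{secResp} the response of a class to a change of its loss rate. Section~\ref{secEq} proves uniqueness and stability, and Section~\ref{secOsc} constructs the oscillations.

\section{Mean-field model for the network}\label{secMod}

\subsection{Classes of users and node loads}

There are $J$ nodes and $K$ classes, in proportions $p_k>0$, and an allocation matrix $A=(A_{jk})$ with non-negative entries. The state of a user is its window $w\ge0$ if it is ON, and $-1$ if it is OFF. Class $k$ has constant parameters
\[
a_k>0,\qquad r_k\in(0,1),\qquad \lambda_k>0,\qquad \mu_k,\nu_k\ge0\ \text{ with }\ \mu_k+\nu_k>0,
\]
and a law $\alpha_k$ on $\R_+$ with a finite third moment. Given a \emph{loss coefficient} $\beta>0$, a class $k$ user has generator
\begin{align*}
\Omega_{k,\beta}f(w)&=a_kf'(w)+\beta w\bigl(f(r_kw)-f(w)\bigr)
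+(\mu_k+\nu_kw)\bigl(f(-1)-f(w)\bigr),\quad w\ge0,\\
\Omega_{k,\beta}f(-1)&=\lambda_k\int\bigl(f(w)-f(-1)\bigr)\,\alpha_k(dw).
\end{align*}
The two examples of~\cite{GR10} are the constant service rate, $\nu_k=0$, and the linear service rate, $\mu_k=0$. The latter describes the transfer of files of exponential size.

In the nonlinear process $(W_k(t),\,1\le k\le K)$, the coordinate $W_k$ has generator $\Omega_{k,\beta_k(u(t))}$ at time $t$, where the node loads are
\begin{equation}\label{load}
u_j(t)=\sum_{k=1}^KA_{jk}p_k\,\E\bigl(W_k(t)^+\bigr),\qquad1\le j\le J.
\end{equation}
It is assumed throughout that
\begin{equation}\label{loss}
\beta_k(u)=h_k\Bigl(\sum_{j=1}^JA_{jk}d_j(u_j)\Bigr),
\end{equation}
where $d_j:\R_+\to\R_+$ and $h_k:\R_+\to(0,\infty)$ are non-decreasing and $C^1$. For $h_k(y)=\delta_k+y$, the loss rates of the nodes add up along the route. Initial laws have finite third moments; existence and uniqueness in law of the process are checked in Section~\ref{secPert}. An \emph{equilibrium} is a family $(\pi_k)$ of initial laws for which the law of each $W_k(t)$ does not depend on $t$. Only the limit process is studied here.

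\subsection{Notations and conventions}

For a signed measure $m$, let $\langle m,f\rangle=\int f\,dm$ and
\[
\|m\|_n=\int(1+|x|^n)\,|m|(dx),\qquad\|m\|=\|m\|_2.
\]
The letter $C$ denotes constants that may change from line to line, and $\HH$ is the closed half-plane $\{\Re z\ge0\}$.

Two classical facts are used. First, a bounded harmonic function in the interior of $\HH$ is the Poisson integral of its boundary values. Second is the Paley--Wiener theorem~\cite[Chapter~2]{GLS}: if $\ell$ is an integrable matrix function on $\R_+$ whose Laplace transform satisfies $\det(I+\hat\ell(s))\ne0$ on $\HH$, then $f\mapsto f+\ell*f$ has an inverse of the same form, with an integrable kernel on $\R_+$.

\section{Resolvent of the window process}\label{secRes}

\subsection{A generic session}

Fix a class and a loss coefficient $\beta$, and drop the index $k$. In \emph{reduced units}, windows are measured in multiples of $\sqrt{a/(\beta+\nu)}$ and time in multiples of $1/\sqrt{a(\beta+\nu)}$. The parameters $(a,\beta,\nu)$ then become $(1,q,1-q)$, where $q=\beta/(\beta+\nu)\in(0,1]$.

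Let $(V_t)$ increase at speed $1$ and undergo events at rate $V_t$. With probability $q$ an event multiplies $V_t$ by $r$, and otherwise it kills the process. Let $\zeta$ be the killing time. The case $q=1$ is the permanent connection. The constant termination rate $\mu$ is left out, since it only shifts the Laplace variable. Set
\[
Tf(x)=f(x)-qf(rx),\qquad c_n=1-qr^n.
\]
The semigroup $P_tf(x)=\E_x(f(V_t);\,t<\zeta)$ has generator $Lf=f'-x\,Tf$.

Note that $V_t\le V_0+t$ and $\P_x(\zeta\le1)\ge(1-q)(1-e^{-1/2})$. Hence the resolvent $R_z=\int_0^\infty e^{-zt}P_t\,dt$ acts on continuous functions of polynomial growth if $\Re z>0$, and for all $z\in\HH$ if $q<1$. Such $z$ are called \emph{admissible}. Conditioning on the first event shows that $v=R_zf$ is $C^1$ and satisfies
\begin{equation}\label{ode}
v'=zv+x\,Tv-f.
\end{equation}
Let $\varphi_z=R_z1$, let $\psi_z$ be the image of $x\mapsto x$ by $R_z$, and let $m_n(z)$ be the value at $0$ of the image of $x\mapsto x^n$. Dynkin's formula gives
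\begin{equation}\label{rec}
z\varphi_z+(1-q)\psi_z=1,\qquad
zm_n=nm_{n-1}-c_nm_{n+1}+\mathbf 1_{\{n=0\}}.
\end{equation}

Define $e_z(x)=\exp(zx+x^2/2)$ and $w_z(x)=x\,e_z(rx)/e_z(x)$. For $0\le y\le x\le\infty$, let
\[
\Delta_z(y,x)=1+\sum_{n\ge1}(-q)^n\int w_z(x_1)\cdots w_z(x_n)\,dx_1\cdots dx_n,
\]
where the integral is over $x\ge x_1$, $rx_1\ge x_2$, \dots, $rx_{n-1}\ge x_n$, $rx_n\ge y$. The $n$-th term is bounded by $(\int_0^\infty|w_z|)^n/n!$, so that $\Delta_z$ is bounded in $(y,x)$ and entire in $z$. Set $\Delta_z(y,x)=0$ for $y>x$, and $\Delta(z)=\Delta_z(0,\infty)$.

\begin{theorem}\label{thRes}
For admissible $z$, $\Delta(z)\ne0$ and $R_zf(x)=\int_0^\infty G_z(x,y)f(y)\,dy$, with
\begin{equation}\label{green}
G_z(x,y)=\frac{e_z(x)}{e_z(y)}\left(\frac{\Delta_z(0,x)\,\Delta_z(y,\infty)}{\Delta(z)}-\Delta_z(y,x)\right).
\end{equation}
For real $z>0$, moreover, $m_0=1/(z+c_0m_1/m_0)$ and
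\begin{equation}\label{cf}
\frac{m_1(z)}{m_0(z)}=\cfrac1{z+\cfrac{2(1-qr)}{z+\cfrac{3(1-qr^2)}{z+\cdots}}}\,.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{ode}, $\tilde v=v/e_z$ satisfies $\tilde v'(x)=-qw_z(x)\tilde v(rx)-f(x)/e_z(x)$. By the Gronwall lemma, this equation has one solution for a given $\tilde v(0)$. Since $\partial_x\Delta_z(y,x)=-qw_z(x)\Delta_z(y,rx)$ for almost every $x>y$,
\[
\tilde v(x)=v(0)\Delta_z(0,x)-\int_0^x\Delta_z(y,x)\frac{f(y)}{e_z(y)}\,dy.
\]
As $v$ has polynomial growth, letting $x\to\infty$ gives
\[
v(0)\Delta(z)=\int_0^\infty\Delta_z(y,\infty)\frac{f(y)}{e_z(y)}\,dy.
\]
The right-hand side is non-zero for some $f$, because $\Delta_z(y,\infty)\to1$ as $y\to\infty$. This proves that $\Delta(z)\neq0$, and \eqref{green} follows.

For $z>0$ the $m_n$ are positive, and \eqref{rec} gives the formula for $m_0$ and
\[
m_n/m_{n-1}=n/(z+c_nm_{n+1}/m_n),\qquad n\ge1.
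\]
Hence $m_1/m_0$ lies between any two consecutive approximants of \eqref{cf}. These converge by the classical criterion for positive continued fractions, since $\sum_{n\ge2}(nc_{n-1})^{-1/2}=\infty$.
\end{proof}

\subsection{Duality and imaginary windows}

In the rest of this section, $q<1$. Let $(\varpi_n,\,n\ge0)$ be the probability weights such that $(1-r^n)\varpi_n=q\varpi_{n-1}$ for $n\ge1$, and let
\[
H(x)=\sum_{n\ge0}\varpi_ne^{-r^nx}.
\]
Then $-H'=TH$, and this function is positive and decreasing on $\R_+$.

\begin{proposition}\label{prDual}
For $x,y,t\ge0$,
\[
\E_x\bigl(H(yV_t);\,t<\zeta\bigr)=\E_y\bigl(H(xV_t);\,t<\zeta\bigr).
\]
\end{proposition}

\begin{proof}
Applying $L$ to $H(xy)$ in either variable gives $(x+y)H'(xy)$. Take independent copies $V$ and $V'$ starting at $x$ and $y$; they are bounded on $[0,t]$. The function $s\mapsto\E(H(V_sV'_{t-s});\,s<\zeta,\ t-s<\zeta')$ therefore has zero derivative.
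\end{proof}

Taking $y=0$ gives, for $z\in\HH$,
\begin{equation}\label{dual}
\varphi_z(x)=\int_0^\infty G_z(0,y)H(xy)\,dy,\qquad|G_z(0,y)|\le G_0(0,y)\le Ce^{-y^2/2}.
\end{equation}
Thus $\varphi_z$ extends to an entire function of $x$, which satisfies \eqref{ode} with $f=1$. Both $\varphi_z$ and
\[
\chi_z:=-\varphi_z'
\]
are bounded on $\HH$, and $\varphi_z(x)\to0$ as $x\to+\infty$. On $\R_+$ one has $|\chi_z|\le\chi_0$ and $\chi_0>0$.

Fix $\omega>0$ and write, for $x\ge0$,
\[
\varphi_{i\omega}(x)=X(x)-iY(x),\qquad\chi_{i\omega}(x)=\xi(x)-i\eta(x).
\]
So $X$ and $Y$ are the cosine and sine transforms of $t\mapsto\P_x(\zeta>t)$, and $\xi=-X'$, $\eta=-Y'$. Set $X_0=X(0)$, $Y_0=Y(0)$ and $\theta=\omega Y_0-1$. Equation~\eqref{ode} reads
\begin{equation}\label{xy}
\xi=1-\omega Y-x\,TX,\qquad\eta=\omega X-x\,TY,
\end{equation}
and in particular $\chi_{i\omega}(0)=-\theta-i\omega X_0$. Let $(F,S)$ be the solution on $\R_+$ of
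\begin{equation}\label{fs}
F'=\omega S-y\,TF,\qquad S'=\omega F-y\,TS,\qquad F(0)=1,\quad S(0)=0.
\end{equation}
The next theorem is the central technical result.

\begin{theorem}\label{thPos}
Let $q<1$ and $\omega>0$. The functions $F$, $S$, $TF$, $TS$ and $\omega yF-S$ are non-negative, and
\begin{equation}\label{x0}
X_0=\sqrt{\frac\pi2}\;\frac{e^{-\omega^2/2}}{|\Delta(i\omega)|^2}\prod_{n\ge0}(1-qr^n)>0.
\end{equation}
For $x>0$,
\begin{gather}
X(x)=\frac{2X_0}\pi\int_0^\infty\frac{xF(y)}{x^2+y^2}\,dy,\qquad
Y(x)=\frac{2X_0}\pi\int_0^\infty\frac{yS(y)}{x^2+y^2}\,dy,\label{poisson}\\
\eta(x)=\frac{2X_0}\pi\int_0^\infty\frac{2xy\,S(y)}{(x^2+y^2)^2}\,dy.\label{eta}
\end{gather}
In particular $X$, $Y$ and $\eta$ are positive, and $TX\ge0$. Finally,
\begin{equation}\label{phase}
\omega X_0\,\xi(x)+\theta\,\eta(x)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Signs on the imaginary axis.} Consider a linear system
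\[
Z'(y)=-yZ(y)+N_1(y)Z(y)+N_2(y)Z(ry)+N_3(y),\qquad y\ge0,
\]
in which the $N_i$ are continuous with non-negative entries. If $Z(0)\ge0$, then $Z\ge0$, by Picard iteration for $e^{y^2/2}Z$. This applies to \eqref{fs}. It then applies to $(TF,TS)$, because
\[
(TF)'(y)=-y\,TF(y)+\omega\,TS(y)+qr^2y\,TF(ry)+q(1-r)\omega S(ry),
\]
and the same equation holds with $F$ and $S$ exchanged. It also applies to $D=\omega yF-S$, for which
\[
D'=-y\,TD+\omega^2yS+q(1-r)\omega y^2F(ry).
\]

\emph{The value at $0$.} Multiply the recurrence in \eqref{rec} by $\overline{m_n}$ at $z=i\omega$ and take real parts. By induction,
\begin{equation}\label{flux}
c_0\cdots c_n\,\Re(\overline{m_n}\,m_{n+1})=n!\,X_0.
\end{equation}
The integrals $I_n(z)=\int_0^\infty y^n\,dy/e_z(y)$ satisfy the same recurrence with all $c_n$ equal to $1$. Hence, for all real $\omega$,
\[
\Re\bigl(\overline{I_n(i\omega)}\,I_{n+1}(i\omega)\bigr)=n!\,\Re I_0(i\omega)=n!\sqrt{\pi/2}\;e^{-\omega^2/2}.
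\]
Now $|\Delta_{i\omega}(y,\infty)-1|\le C\exp(-(r^{-2}-1)y^2/2)$, so \eqref{green} gives
\[
\Delta(i\omega)m_n(i\omega)=I_n(i\omega)+O\bigl(r^nI_n(0)\bigr).
\]
Insert this in \eqref{flux}, divide by $n!$ and let $n\to\infty$. This proves \eqref{x0}.

\emph{The Poisson formula.} If $f$ is entire and bounded on $\HH$, and $U(y)=\Re f(iy)$, then for $x>0$
\begin{equation}\label{pf}
\begin{aligned}
\Re f(x)&=\frac1\pi\int_0^\infty\frac{x\,(U(y)+U(-y))}{x^2+y^2}\,dy,\\
-\Im f'(x)&=\frac1\pi\int_0^\infty\frac{2xy\,(U(y)-U(-y))}{(x^2+y^2)^2}\,dy.
\end{aligned}
\end{equation}
The second formula is the vertical derivative of the Poisson integral. For $\varphi=\varphi_{i\omega}$, Equation~\eqref{ode} gives
\begin{equation}\label{imag}
\frac d{dy}\varphi(iy)=-\omega\varphi(iy)-y\,T\varphi(iy)-i,\qquad y\in\R.
\end{equation}
Hence $U(y)=\Re\varphi(iy)$ solves $U'=-\omega U-y\,TU$, so that $U(\pm y)=X_0(F(y)\mp S(y))$ for $y\ge0$. In particular $F$, $S$ and their derivatives are bounded. The formulas for $X$ and $\eta$ follow from \eqref{pf}, and the one for $Y$ from $Y(x)=\int_x^\infty\eta$. The two integral transforms in \eqref{poisson} commute with dilations, and so with $T$. Thus $TX\ge0$.

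\emph{Proof of \eqref{phase}.} Its left-hand side is $-\Im f'(x)$ for $f=(-\theta+i\omega X_0)\varphi$. Here $\Re f(0)=X_0$. Writing $\Re f(iy)=X_0(1-Z(y))$, Equation~\eqref{imag} becomes
\[
Z'=-\omega Z-y\,TZ+(1-q)y,\qquad Z(0)=0.
\]
Therefore $Z(\pm y)=\tilde F(y)\mp\tilde S(y)$, where $(\tilde F,\tilde S)$ starts at $(0,0)$ and solves the equations in \eqref{fs} with $(1-q)y$ added to the first one. By the first step $\tilde S\ge0$. Hence $\Re f(iy)\ge\Re f(-iy)$ for $y\ge0$, and \eqref{pf} concludes the proof.
\end{proof}

By Fourier inversion, $t\mapsto\P_x(\zeta>|t|)$ is a characteristic function for every initial window $x$, and \eqref{x0} and \eqref{poisson} determine the corresponding density.

\subsection{A pointwise estimate}

The following bound is needed to handle the return of users after their idle periods.

\begin{proposition}\label{prEst}
If $\theta>0$, then for all $x>0$
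\[
\theta\,\xi(x)\le\Bigl(\frac95+\frac{c_2x^2}{20}\Bigr)\eta(x).
\]
\end{proposition}

\begin{proof}
\emph{A bound on $\xi/\eta$.} Substitute $y=xt$ in \eqref{eta} and differentiate:
\[
x\eta'(x)=\frac{2X_0}\pi\int_0^\infty\frac{2xy\,(yS'-S)}{(x^2+y^2)^2}\,dy.
\]
Since $yS'-S=(\omega yF-S)-y^2TS\ge-y^2TS$,
\[
-\eta'\le\frac{2X_0}\pi\int_0^\infty\frac{2y^3\,TS}{(x^2+y^2)^2}\,dy=2\,TY+x(TY)'.
\]
The derivative of the second relation in \eqref{xy} gives $\omega\xi=-\eta'-TY-x(TY)'$. Hence
\[
2\omega\xi\le-\eta'-x(TY)'=-\eta'+x\bigl(\eta(x)-qr\,\eta(rx)\bigr).
\]
By \eqref{eta}, $x^3\eta(x)$ is increasing and $\eta(x)/x$ is decreasing. So $-\eta'\le3\eta/x$ and $\eta(rx)\ge r\eta(x)$, which yields
\begin{equation}\label{ratio}
2\omega x\,\xi(x)\le(3+c_2x^2)\,\eta(x).
\end{equation}

\emph{A bound on $Y_0-Y$.} Here the $m_n$ are taken at $z=0$, and $\kappa=\sqrt{c_2/2}$. By \eqref{rec}, $c_0m_1=1$, $c_1m_2=m_0$ and $c_2m_3=2m_1$. As $m_1^2\le m_0m_2$ and $c_2\le2c_1$, one has $m_0/m_1\ge\sqrt{c_1}\ge\kappa$. Since $TH$ is decreasing, \eqref{dual} and Chebyshev's association inequality give
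\[
\chi_0(x)=\int_0^\infty G_0(0,y)\,y\,TH(xy)\,dy\le\frac{m_1}{m_0}\,T\varphi_0(x).
\]
But $\chi_0=1-x\,T\varphi_0$ by \eqref{ode}. Thus $\eta(x)\le\chi_0(x)\le1/(1+\kappa x)$, and
\begin{equation}\label{ylog}
Y_0-Y(x)\le\kappa^{-1}\log(1+\kappa x).
\end{equation}

\emph{Two bounds on $\theta$.} Let $V^*$ have the probability density $c_0\,y\,G_0(0,y)$. By the Markov property and \eqref{rec},
\[
0\le\E_0\left|\int_0^\zeta V_te^{-i\omega t}\,dt\right|^2
=2\int_0^\infty G_0(0,y)\,y\,\Re\psi_{i\omega}(y)\,dy
=\frac2{c_0^2}\,\E\bigl(1-\omega Y(V^*)\bigr).
\]
So $\theta\le\omega\,\E(Y_0-Y(V^*))$. The second moment of $V^*$ is $m_3/m_1=\kappa^{-2}$, and \eqref{ylog} with Jensen's inequality gives $\theta\le(\omega/\kappa)\log2$.

We may assume that $\xi(x)>0$. Then $\omega Y(x)<1$, by \eqref{xy} and $TX\ge0$. Hence also $\theta\le\omega(Y_0-Y(x))\le(\omega/\kappa)\log(1+\kappa x)$.

\emph{Conclusion.} With $t=\kappa x$, these two bounds and \eqref{ratio} give
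\[
\frac{\theta\,\xi(x)}{\eta(x)}\le\Bigl(\frac3{2t}+t\Bigr)\log\bigl(1+\min(t,1)\bigr).
\]
It remains to bound this by $9/5+t^2/10$. For $t\le1$, use $\log(1+t)\le t/\sqrt{1+t}$, which gives the bound $(3/2+t)/\sqrt{1+t}\le5/\sqrt8<9/5$. For $t\ge1$, use $\log2<7/10$. The claim then reduces to $t^3-7t^2+18t\ge21/2$, and the left-hand side is increasing and equals $12$ at $t=1$.
\end{proof}

\section{Response of a class to its loss rate}\label{secResp}

\subsection{Perturbation estimates}\label{secPert}

Fix a class and $\beta>0$. Let $Q^\eps_{t',t}$ be the transition kernels of an ON-OFF user whose loss coefficient at time $t$ is $\beta+\eps(t)$. Here $\eps$ is continuous, and $\beta+\eps$ takes its values in a compact interval $I\subset(0,\infty)$ containing $\beta$. Write $Q_t=Q^0_{0,t}$.

\begin{proposition}\label{prErg}
There are $C,\gamma>0$, depending only on the class and on $I$, such that for $n\in\{1,2,3\}$, $t'\le t$ and every signed measure $m$,
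\[
\|mQ^\eps_{t',t}\|_n\le
\begin{cases}
C\|m\|_n&\text{in all cases},\\
C\langle|m|,1\rangle&\text{if }t\ge t'+1,\\
Ce^{-\gamma(t-t')}\|m\|_n&\text{if }\langle m,1\rangle=0.
\end{cases}
\]
\end{proposition}

\begin{proof}
By Dynkin's formula and Jensen's inequality, $y(t)=\E((W(t)^+)^n)$ satisfies
\[
y'\le na\,y^{1-1/n}+\lambda\langle\alpha,x^n\rangle-(1-r^n)(\min I)\,y^{1+1/n}.
\]
The last term is superlinear, which gives the first two bounds. So after one unit of time the user is in a fixed compact set with probability at least $1/2$. From this set, it is OFF one unit of time later with a probability bounded away from $0$. By Doeblin's argument, the total variation of a measure of zero mass decays exponentially. The second bound, applied on $[t-1,t]$, then gives the third.
\end{proof}

In particular $(Q_t)$ has a unique stationary law $\pi$, and $\|\pi\|_3<\infty$. Let $M(\beta)=\langle\pi,x^+\rangle$. Define $\B f(x)=x(f(rx)-f(x))$ for $x\ge0$, and $\B f(-1)=0$. If $(\Pi_t)$ and $(\Pi_t')$ are the laws of users driven by $\eps$ and $\eps'$, the Duhamel formula is
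\begin{equation}\label{duh}
\Pi_t-\Pi_t'=(\Pi_0-\Pi_0')Q^{\eps'}_{0,t}+\int_0^t(\eps-\eps')(t')\,(\Pi_{t'}\B)\,Q^{\eps'}_{t',t}\,dt'.
\end{equation}
The measure $\Pi_{t'}\B$ has zero mass, and $\|\Pi_{t'}\B\|\le C\|\Pi_{t'}\|_3$. For equal initial laws, the mean windows thus differ by at most $C\int_0^t|\eps-\eps'|$. They also grow at most linearly in $t$, whatever the loss coefficient. Picard iteration on \eqref{load} then gives existence and uniqueness of the nonlinear process.

Proposition~\ref{prErg} gives $|\B Q_tx^+|\le Ce^{-\gamma t}(1+x^2)$. Define the \emph{response} of the class by
\[
g(t)=-\langle\pi,\B Q_tx^+\rangle,\qquad\Gamma(s)=\int_0^\infty e^{-st}g(t)\,dt,\qquad\Re s>-\gamma.
\]
Use \eqref{duh} twice, taking the stationary solution first as $\Pi$ and then as $\Pi'$. For a user driven by $\eps$, and $e(t)=\langle\Pi_t-\pi,x^+\rangle$, this gives
\begin{gather}
\|\Pi_t-\pi\|\le Ce^{-\gamma t}\|\Pi_0-\pi\|+C\int_0^te^{-\gamma(t-t')}|\eps(t')|\,dt',\label{lip}\\
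e(t)+g*\eps(t)=\langle\Pi_0-\pi,Q_tx^+\rangle+\int_0^t\eps(t')\langle\Pi_{t'}-\pi,\B Q_{t-t'}x^+\rangle\,dt'.\label{vol}
\end{gather}

Suppose now that $\eps$ is defined on $\R$ or on $(-\infty,0]$, with $|\eps|\le\beta/2$. By Proposition~\ref{prErg}, the limit $\Pi^\eps_t=\lim_{t_0\to-\infty}\pi Q^\eps_{t_0,t}$ exists, has bounded third moments, and is periodic if $\eps$ is. For this solution \eqref{vol} becomes
\begin{equation}\label{anc}
e=-g*\eps+\RR(\eps),\qquad
\RR(\eps)(t)=\int_{-\infty}^t\eps(t')\langle\Pi^\eps_{t'}-\pi,\B Q_{t-t'}x^+\rangle\,dt',
\end{equation}
where the convolution extends over the whole past. For $\sigma\ge0$ let $|\eps|_\sigma=\sup_te^{-\sigma t}|\eps(t)|$. By \eqref{duh}, $\|\Pi_t^\eps-\Pi_t^{\eps'}\|\le Ce^{\sigma t}|\eps-\eps'|_\sigma$, and therefore
\begin{equation}\label{quad}
|\RR(\eps)-\RR(\eps')|_{2\sigma}\le C\bigl(|\eps|_\sigma+|\eps'|_\sigma\bigr)|\eps-\eps'|_\sigma.
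\end{equation}
Taking $\eps$ constant shows that $M'(\beta)=-\Gamma(0)$.

\subsection{Positivity of the response}

\begin{theorem}\label{thResp}
For every class and every $\beta>0$:
\begin{enumerate}
\item $\Gamma(0)>0$, and $\Gamma(s)\notin(-\infty,0]$ for all $s\in\HH$;
\item if $\nu=0$ or $\alpha=\delta_0$, then $\Re\Gamma(s)>0$ for all $s\in\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
A change of units multiplies $\Gamma$ and its variable by positive constants, so reduced units may be used. By the cycle formula, see~\cite[Section~5]{GR10}, the restriction of $\pi$ to $\R_+$ has a density proportional to $\int\alpha(dx)G_\mu(x,\cdot)$.

Let $\Re s>0$, $z=s+\mu$, $\Psi=\int_0^\infty e^{-st}Q_tx^+\,dt$ and $f=\Psi-\Psi(-1)$. Then $\Gamma(s)=-\langle\pi,\B f\rangle$. The Markov property at the end of a session and at the end of an idle period gives
\[
\Psi(x)=\psi_z(x)+\bigl(1-s\varphi_z(x)\bigr)\Psi(-1),\quad x\ge0,\qquad s\Psi(-1)=\lambda\langle\alpha,f\rangle.
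\]
Hence, on $\R_+$,
\begin{equation}\label{loop}
f=\psi_z-\lambda\langle\alpha,f\rangle\varphi_z.
\end{equation}

\emph{The case $\nu=0$.} Here $q=1$, $\mu>0$ and $\varphi_z=1/z$, so that $\Gamma(s)=-\langle\pi,\B\psi_z\rangle$. Replace $q$ for a moment by a number smaller than $1$. By \eqref{rec},
\[
\psi_z(x)-\psi_z(rx)=\frac z{1-q}\int_{rx}^x\chi_z(y)\,dy.
\]
This is bounded for $z\in\HH$, since $z\varphi_z(x)=1-\E_xe^{-z\zeta}$. Its real part is non-negative on the imaginary axis, as $\Re(i\omega\chi_{i\omega})=\omega\eta$, and hence on $\HH$.

Now $P_tf(x)=\E_x(q^{N_t}f(V_t))$, where $V$ is the permanent connection and $N_t$ is its number of losses. So for $\Re z>0$ one may let $q\uparrow1$. The harmonic function $-\Re\langle\pi,\B\psi_z\rangle$ is thus non-negative on $\{\Re z>0\}$. It is equivalent to $(1-r)\langle\pi,(x^+)^2\rangle/z$ as $z\to+\infty$, so it is positive. Since $\mu>0$, both assertions follow.

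\emph{The case $\nu>0$, with any $\alpha$.} By Theorem~\ref{thPos}, $\Re\varphi_z\ge0$ on $\R_+$ for $z\in\HH$. Solving \eqref{loop} with the help of \eqref{rec} gives
\begin{equation}\label{gam}
\Gamma(s)=\frac{\bar\chi_z}{1-q}\;\frac{z+\lambda}{1+\lambda\langle\alpha,\varphi_z\rangle},\qquad
\bar\chi_z:=\langle\pi,\B\varphi_z\rangle=\int_0^\infty\rho(x)\chi_z(x)\,dx,
\end{equation}
where $\rho(x)=\int_x^{x/r}y\,\pi(dy)$. Write $\bar\chi_{i\omega}=\bar\xi-i\bar\eta$; the short bars denote integrals against $\rho$, and $\bar\eta>0$. The expression for $\Gamma$ in \eqref{gam} is bounded and continuous for all $z\in\HH$, holomorphic in the interior, and positive at $z=0$. We prove the assertions for all these $z$.

Up to a positive constant, this expression is the product of
\[
z\bar\chi_z,\qquad1+\lambda/z,\qquad\bigl(1+\lambda\langle\alpha,\varphi_z\rangle\bigr)^{-1}.
\]
Each factor has a positive real part for $\Re z>0$. At $z=i\omega$ with $\omega>0$, Theorem~\ref{thPos} shows that their arguments lie in $(-\pi/2,\pi/2)$, $(-\pi/2,0)$ and $(0,\pi/2)$ respectively. The sum of the arguments is therefore a bounded harmonic function with boundary values in $(-\pi,\pi)$. It stays in this interval and vanishes for real $z$, which proves~(1).

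\emph{The case $\nu>0$ and $\alpha=\delta_0$.} It is enough to consider $z=i\omega$ with $\omega>0$. The real part of \eqref{gam} has the sign of
\begin{multline}\label{sign}
\Re\bigl((\bar\xi-i\bar\eta)(\lambda+i\omega)(1+\lambda X_0+i\lambda Y_0)\bigr)\\
=\omega\bar\eta+\lambda(\omega X_0\bar\eta-\theta\bar\xi)+\lambda^2(X_0\bar\xi+Y_0\bar\eta).
\end{multline}
By \eqref{phase}, $X_0\bar\xi+Y_0\bar\eta\ge\bar\eta/\omega$. We claim that $\theta\bar\xi\le2\bar\eta$. Then \eqref{sign} is at least $\bar\eta\,((\omega-\lambda)^2/\omega+\lambda\omega X_0)>0$, as required.

If $\theta\le0$, then $\bar\xi\ge0$ by \eqref{phase}, and the claim holds. Let $\theta>0$. Since $\eta(x)/x$ is decreasing, Chebyshev's association inequality for the measure $x\rho(x)\,dx$ gives
\[
\frac{\int x^2\eta\rho\,dx}{\int\eta\rho\,dx}\le\frac{\int x^3\rho\,dx}{\int x\rho\,dx}
=\frac{1+r^2}2\,\frac{m_5(\mu)}{m_3(\mu)}\le\frac4{c_4}\le\frac4{c_2},
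\]
because $c_4m_5(\mu)=4m_3(\mu)-\mu m_4(\mu)$. Proposition~\ref{prEst} now gives $\theta\bar\xi\le(9/5+1/5)\bar\eta$.
\end{proof}

\section{Equilibrium behavior}\label{secEq}

\subsection{The fixed-point equation}

The class index is now restored. The equilibria correspond to the solutions $u\in\R_+^J$ of
\begin{equation}\label{fix}
u_j=\sum_{k=1}^KA_{jk}p_kM_k(\beta_k(u)),\qquad1\le j\le J.
\end{equation}
In reduced units $M=\lambda\langle\alpha,\psi_\mu\rangle/(1+\lambda\langle\alpha,\varphi_\mu\rangle)$, which is explicit by Theorem~\ref{thRes}. For instance, if $\alpha=\delta_0$ and $\mu>0$, then in the original units
\[
M(\beta)=\frac{\lambda\bar w}{\lambda+\mu+\nu\bar w},\qquad
\bar w=\cfrac a{\mu+\cfrac{2a(\nu+\beta(1-r))}{\mu+\cfrac{3a(\nu+\beta(1-r^2))}{\mu+\cdots}}}\,,
\]
where $\bar w$ is the mean window of an ON user.

\begin{theorem}\label{thFix}
Under the assumptions of Section~\ref{secMod}, Equation~\eqref{fix} has a unique solution $u^*$, and the network has a unique equilibrium $(\pi_k)$.
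\end{theorem}

\begin{proof}
By Theorem~\ref{thResp}, $M_k'=-\Gamma_k(0)<0$. The right-hand side of \eqref{fix} is thus continuous and bounded, and Brouwer's theorem gives a solution. Let $u$ and $\tilde u$ be two solutions, set $y_k=\sum_jA_{jk}d_j(u_j)$, and define $\tilde y_k$ likewise. Then
\[
\sum_j\bigl(d_j(u_j)-d_j(\tilde u_j)\bigr)(u_j-\tilde u_j)
=\sum_kp_k(y_k-\tilde y_k)\bigl(M_k(h_k(y_k))-M_k(h_k(\tilde y_k))\bigr)\le0.
\]
Each term on the left is non-negative. Hence $d_j(u_j)=d_j(\tilde u_j)$ for all $j$, and $u=\tilde u$ by \eqref{fix}.
\end{proof}

\subsection{Local stability}

Let $D(t)=\sum_k\|\mathcal L(W_k(t))-\pi_k\|$.

\begin{theorem}\label{thStab}
In addition to the assumptions of Section~\ref{secMod}, suppose that one of the following holds:
\begin{enumerate}
\item for each class $k$, either $\nu_k=0$ or $\alpha_k=\delta_0$;
\item $K=1$.
\end{enumerate}
Then there are $\delta,\gamma',C>0$ such that every solution with $D(0)\le\delta$ satisfies
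\[
D(t)\le Ce^{-\gamma't}D(0),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $g_k$ and $\Gamma_k$ be the responses at $\beta_k(u^*)$, and let $g$ and $\Gamma$ be the diagonal matrices with these entries. Let $\gamma$ be the smallest of the $K$ exponents given by Proposition~\ref{prErg} for the intervals $[\beta_k(u^*)/2,3\beta_k(u^*)/2]$. Set
\[
e_k(t)=\E(W_k(t)^+)-\langle\pi_k,x^+\rangle,\qquad\eps_k(t)=\beta_k(u(t))-\beta_k(u^*).
\]
By \eqref{load} and \eqref{loss}, $\eps=\Theta e+o(|e|)$, where
\[
\Theta=\operatorname{diag}(h_k')\,\Sigma\,\operatorname{diag}(p_k),\qquad\Sigma=A^{\mathsf T}\operatorname{diag}(d_j')A,
\]
and the derivatives are taken at the equilibrium. The matrix $\Sigma$ is symmetric and positive semi-definite.

We first show that $\det(I+\Gamma(s)\Theta)\ne0$ on $\HH$. If $K=1$, then $\Theta\ge0$, and this is Theorem~\ref{thResp}(1). Under the first hypothesis, suppose that $v=-\Gamma(s)\Theta v$. Put $\tilde v=(p_kv_k)$ and $y=\Sigma\tilde v$, so that $v_k=-\Gamma_k(s)h_k'y_k$. Then
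\[
0\le\tilde v^*\Sigma\tilde v=\sum_k\overline{y_k}\,p_kv_k=-\sum_kp_kh_k'\,\Gamma_k(s)\,|y_k|^2.
\]
By Theorem~\ref{thResp}(2), $h_k'y_k=0$ for all $k$, and hence $v=0$.

The determinant tends to $1$ at infinity in $\{\Re s\ge-\gamma/2\}$. So it has no zero in $\{\Re s\ge-\gamma'\}$ for some $\gamma'\in(0,\gamma/2)$. By the Paley--Wiener theorem, for all $t$,
\[
N(t):=\sup_{t'\le t}e^{\gamma't'}|e(t')|\le C\sup_{t'\le t}e^{\gamma't'}\bigl|e(t')+(g\Theta)*e(t')\bigr|.
\]
As long as $N(t)$ is small enough to ensure $|\eps_k|\le\beta_k(u^*)/2$ on $[0,t]$, Relation~\eqref{lip} gives
\begin{equation}\label{dt}
D(t)\le Ce^{-\gamma't}\bigl(D(0)+N(t)\bigr).
\end{equation}
Inserting this in \eqref{vol} yields, uniformly in $t$,
\[
N(t)\le CD(0)+CN(t)\bigl(D(0)+N(t)\bigr)+o(N(t)).
\]
Thus there are $N_0,C_0>0$ such that $N(t)\le C_0D(0)$ whenever $N(t)\le N_0$. The function $N$ is continuous and $N(0)\le D(0)$. For small $D(0)$ it never reaches $N_0$, and \eqref{dt} concludes the proof.
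\end{proof}

By \eqref{lip} and the second bound in Proposition~\ref{prErg}, the smallness condition can be replaced by a condition on the loads alone. Under the hypotheses of the theorem, there are $\delta',t_1>0$ such that any solution with $|u(t)-u^*|\le\delta'$ on some time interval of length $t_1$ converges exponentially fast, whatever its initial law.

\section{Oscillations at a single node}\label{secOsc}

The hypothesis on sessions in Theorem~\ref{thStab} cannot be removed. If a user completes most of its files almost at once, it loses throughput mainly while it is held in one of its rare slow sessions. The response of such a class can lag the loss rate by more than a quarter of a period. The response of users with long idle periods can lead it by almost a quarter of a period. Together, the two classes can reverse the sign of the feedback.

\begin{theorem}\label{thOsc}
Fix $r\in(0,1)$ and $\nu>0$. Consider the networks of Section~\ref{secMod} with
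\[
J=1,\quad K=2,\quad A=(1,1),\quad r_k=r,\quad\mu_k=0,\quad\nu_k=\nu,\quad\beta_1(\cdot)=\beta_2(\cdot),
\]
in which $\alpha_1=b\delta_0+(1-b)\delta_w$ for some $b\in(0,1)$ and $w>0$, and $\alpha_2=\delta_0$.
\begin{enumerate}
\item For some of these networks the unique equilibrium is unstable: there is $\delta>0$ such that solutions with arbitrarily small $D(0)$ reach $|u(t)-u^*|\ge\delta$.
\item For some of these networks there is a solution whose laws are periodic in time and whose load is not constant.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Choice of the classes.} Fix $\beta>0$, so that $q=\beta/(\beta+\nu)<1$, and use reduced units. The function
\[
\Phi(z)=\int_0^\infty G_0(0,y)\,\B\varphi_z(y)\,dy
\]
is a positive multiple of $\bar\chi_z$ for $\alpha=\delta_0$. So $\Phi(0)>0$, and $\Im\Phi(i\omega)<0$ for $\omega>0$. It is the Laplace transform of $\ell(t)=\int G_0(0,y)\,\B P_t1(y)\,dy$, which is continuous, integrable and vanishes at $0$. If $\Re\Phi(i\omega)$ were non-negative for all $\omega$, then $\ell(|t|)$ would be positive definite and $|\ell|\le\ell(0)=0$, which is false. Hence $\arg\Phi(i\omega_1)\in(-\pi,-\pi/2)$ for some $\omega_1>0$.

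By \eqref{gam}, with $\varphi=\varphi_{i\omega_1}$, the response of class $1$ at $i\omega_1$ is a positive multiple of
\[
\Bigl(\Phi(i\omega_1)+\frac{1-b}b\,R_0\B\varphi(w)\Bigr)\,
\frac{1+i\omega_1/\lambda_1}{1+\lambda_1b\,\varphi(0)+\lambda_1(1-b)\varphi(w)}.
\]
Since the killing rate is $(1-q)V_t$,
\[
(1-q)R_0\B\varphi(w)=\E_w\bigl(\varphi(rV_{\zeta-})-\varphi(V_{\zeta-})\bigr).
\]
Moreover $V_{\zeta-}\ge r^Nw$, where the number of losses $N$ has a geometric law that does not depend on $w$. So $R_0\B\varphi(w)$ and $\varphi(w)$ tend to $0$ as $w\to\infty$. Choose $\lambda_1$ large, then $b$ small, then $w$ large. The argument of the response then lies in $(-\pi,-\pi/2)$.

For class $2$ take $\lambda_2=\omega_2^2$. Its response at $i\omega_2$ is a positive multiple of
\[
\Phi(i\omega_2)\,\frac{i+\omega_2}{1+\omega_2^2\varphi_{i\omega_2}(0)},
\]
whose argument tends to $\pi/2$ as $\omega_2\downarrow0$.

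Take $\omega_2$ small, and choose $a_k$ so that $\omega_k\sqrt{a_k(\beta+\nu)}=1$. In the original units,
\[
-\pi<\arg\Gamma_1(i)<0<\arg\Gamma_2(i)<\pi,\qquad\arg\Gamma_2(i)-\arg\Gamma_1(i)>\pi.
\]
So $-1$ is in the open cone spanned by $\Gamma_1(i)$ and $\Gamma_2(i)$. Consequently every $s$ close to $i$ is a zero of
\[
\Xi_\tau=1+\tau_1\Gamma_1+\tau_2\Gamma_2
\]
for some $\tau_1,\tau_2>0$.

\emph{Choice of the network.} Given $\tau_1,\tau_2>0$, set $p_k=\tau_k/(\tau_1+\tau_2)$ and $u^*=\sum_kp_kM_k(\beta)$. Take $d_1(u)=u$. Let $h_1=h_2$ be positive, non-decreasing and $C^1$, and equal to $\beta+(\tau_1+\tau_2)(u-u^*)$ whenever this number lies in $[\beta/2,3\beta/2]$. The equilibrium load is $u^*$. By \eqref{anc}, every solution of
\begin{equation}\label{closed}
\mathcal I_\tau\eps:=\eps+\sum_k\tau_k\,g_k*\eps=\sum_k\tau_k\RR_k(\eps),\qquad|\eps|\le\beta/2,
\end{equation}
gives a solution of the nonlinear equation, with load $u(t)=u^*+\eps(t)/(\tau_1+\tau_2)$.

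\emph{Instability.} Choose $\tau$ so that $\Xi_\tau$ has a zero with positive real part. Since $\Xi_\tau\to1$ at infinity in $\HH$, it has a zero $s_0$ of maximal real part $\sigma>0$. By the Paley--Wiener theorem, $\mathcal I_\tau$ is invertible on the continuous functions on $(-\infty,0]$ with finite norm $|\cdot|_{2\sigma}$. It also annihilates $\Re e^{s_0t}$. For $\vartheta>0$ and $\eps=\vartheta\Re e^{s_0t}+v$, Equation~\eqref{closed} becomes
\[
v=\mathcal I_\tau^{-1}\sum_k\tau_k\RR_k\bigl(\vartheta\Re e^{s_0t}+v\bigr).
\]
Note that $|v|_\sigma\le|v|_{2\sigma}$. By \eqref{quad}, on the ball $|v|_{2\sigma}\le\vartheta/2$ the right-hand side has norm $O(\vartheta^2)$ and Lipschitz constant $O(\vartheta)$. For small $\vartheta$ there is a fixed point. The resulting solution has $\eps(0)\ge\vartheta/2$ and $D(t)\le Ce^{\sigma t}$ for $t\le0$. Starting it at a large negative time proves~(1).

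\emph{Periodic solutions.} Choose $\tau$ with $\Xi_\tau(i)=0$, and let $\omega$ be the largest integer such that $\Xi_\tau(i\omega)=0$. Then $\Xi_\tau(in\omega)\ne0$ for all integers $n\ne\pm1$. The numbers $\Gamma_1(i\omega)$ and $\Gamma_2(i\omega)$ are linearly independent over $\R$. Otherwise both would be real and one of them negative, contrary to Theorem~\ref{thResp}(1).

Let $\mathcal C$ be the space of real continuous functions of period $2\pi/\omega$, and $\mathcal C_0$ the subspace orthogonal to $\cos\omega t$ and $\sin\omega t$. We solve \eqref{closed} with gains $\tau+\tau'$ and $\eps=\vartheta(\cos\omega t+v)$, for the unknown $(\tau',v)\in\R^2\times\mathcal C_0$. The equation is
\[
\mathcal I_\tau v+\sum_k\tau_k'\Re\bigl(\Gamma_k(i\omega)e^{i\omega t}\bigr)
=-\sum_k\tau_k'\,g_k*v+\frac1\vartheta\sum_k(\tau_k+\tau_k')\RR_k(\eps).
\]
On $\mathcal C_0$, the operator $\mathcal I_\tau$ is an injective compact perturbation of the identity, hence invertible. By the linear independence, the left-hand side is an isomorphism from $\R^2\times\mathcal C_0$ onto $\mathcal C$. On the ball of radius $\sqrt\vartheta$, Relation~\eqref{quad} with $\sigma=0$ shows that the right-hand side has norm $O(\vartheta)$ and Lipschitz constant $O(\sqrt\vartheta)$. For small $\vartheta$ there is thus a solution, with $\tau_k+\tau_k'>0$ and $\eps$ not constant. The network with gains $\tau+\tau'$ satisfies~(2).
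\end{proof}

\subsection*{Future Work}

Theorem~\ref{thStab} is local, and we do not know whether its hypotheses imply convergence from every initial law. The stability of the periodic solutions in Theorem~\ref{thOsc} is not determined either. Several classes of file transfers, each with a deterministic positive initial window, are covered by neither theorem. Round-trip times or arrival rates that depend on the load would need further arguments.

\begin{thebibliography}{99}

\bibitem{BCDM} F.~Baccelli, A.~Chaintreau, D.~De~Vleeschauwer and D.~McDonald, \emph{A mean-field analysis of short lived interacting TCP flows}, Proceedings of ACM Sigmetrics, 2004.

\bibitem{BM} F.~Baccelli and D.~McDonald, \emph{A stochastic model for the throughput of non-persistent TCP flows}, Performance Evaluation \textbf{65} (2008).

\bibitem{BCGMZ} J.-B.~Bardet, A.~Christen, A.~Guillin, F.~Malrieu and P.-A.~Zitt, \emph{Total variation estimates for the TCP process}, Electron. J. Probab. \textbf{18} (2013).

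\bibitem{CMP} D.~Chafa\"i, F.~Malrieu and K.~Paroux, \emph{On the long time behavior of the TCP window size process}, Stochastic Process. Appl. \textbf{120} (2010).

\bibitem{Cor} Q.~Cormier, \emph{A mean-field model of Integrate-and-Fire neurons: non-linear stability of the stationary solutions}, arXiv:2002.08649.

\bibitem{CTV} Q.~Cormier, E.~Tanr\'e and R.~Veltz, \emph{Hopf bifurcation in a mean-field model of spiking neurons}, arXiv:2008.11116.

\bibitem{DGR} V.~Dumas, F.~Guillemin and Ph.~Robert, \emph{A Markovian analysis of additive-increase multiplicative-decrease algorithms}, Adv. in Appl. Probab. \textbf{34} (2002), 85--111.

\bibitem{GR09} C.~Graham and Ph.~Robert, \emph{Interacting multi-class transmissions in large stochastic networks}, Ann. Appl. Probab. \textbf{19} (2009), 2334--2361.

\bibitem{GR10} C.~Graham and Ph.~Robert, \emph{Self-adaptive congestion control for multi-class intermittent connections in a communication network}, arXiv:1008.3505.

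\bibitem{GRV} C.~Graham, Ph.~Robert and M.~Verloop, \emph{Stability properties of networks with interacting TCP flows}, arXiv:0906.2615.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen and O.~Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Hes} J.~Hespanha, \emph{Stochastic hybrid modeling of on-off TCP flows}, in Stochastic Hybrid Systems (C.~Cassandras and J.~Lygeros, eds.), CRC Press.

\bibitem{HKPS} R.~van der Hofstad, S.~Kapodistria, Z.~Palmowski and S.~Shneer, \emph{Unified approach for solving exit problems for additive-increase and multiplicative-decrease processes}, arXiv:2102.00438.

\bibitem{KMT} F.~P.~Kelly, A.~K.~Maulloo and D.~K.~H.~Tan, \emph{Rate control for communication networks: shadow prices, proportional fairness and stability}, J. Oper. Res. Soc. \textbf{49} (1998), 237--252.

\bibitem{LL} A.~L\"opker and J.~van Leeuwaarden, \emph{Transient moments of the TCP window size process}, J. Appl. Probab. \textbf{45} (2008).

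\bibitem{LS} A.~L\"opker and W.~Stadje, \emph{Hitting times and the running maximum of Markovian growth-collapse processes}, J. Appl. Probab. \textbf{48} (2011).

\bibitem{Mon} P.~Monmarch\'e, \emph{Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems}, ESAIM Probab. Stat. \textbf{27} (2023).

\bibitem{WA} J.~T.~Wen and M.~Arcak, \emph{A unifying passivity framework for network flow control}, IEEE Trans. Automat. Control \textbf{49} (2004).

\end{thebibliography}

\end{document}
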